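# Infeasible Reflections in the Inertial Stochastic Reflected Forward Backward Method: Finite-Dimensional Convergence and Sharp Noise Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** The inertial stochastic reflected-forward-backward method samples its single-valued operator at points that may be infeasible, where traffic costs need not be monotone. We ask how much noise the iterates tolerate when this operator is $\mathcal L$-Lipschitz but monotone only on the feasible set. The stepsize and inertia are constant with $3\varrho+2\sigma\mathcal L<1$, and the root-mean-square errors are bounded by a nonincreasing sequence $\{v_i\}$. In finite dimensions, almost sure convergence holds for all solvable problems if and only if $\sum v_i<\infty$. For bounded feasible sets and unbiased noise, the exact condition becomes $\sum v_i^2<\infty$ for $C^{1,1}$ operators, and $\sum v_i^{1+\alpha}<\infty$ for $C^{1,\alpha}$ operators in problems with a convex potential. Finite dimension is essential, since the worst-case excursion of the iterates grows exponentially with the dimension. The main tool is that suitably perturbed proximal sequences in $\mathbb R^N$ have absolutely summable second differences.

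**Keywords** Reflected-forward-backward algorithm · Inertial method · Monotone inclusion · Almost sure convergence · Traffic flow network

**Mathematics Subject Classification** 47H05 · 65K15 · 90C15 · 90C33

## 1 Introduction

Let $\mathcal V$ be a real Hilbert space, $\mathcal J:\mathcal V\to2^{\mathcal V}$ a maximal monotone operator and $\mathcal K:\mathcal V\to\mathcal V$. We study the problem

$$\text{find } e\in\mathcal V \text{ such that } 0\in(\mathcal J+\mathcal K)e. \tag{1}$$

We denote its solution set by $\mathcal S$ and call $\mathcal Q=\overline{\operatorname{dom}\mathcal J}$ the feasible set. In traffic assignment, $\mathcal Q$ is the polytope of route flows, $\mathcal J$ is its normal cone, and $\mathcal K$ returns the route costs. Monotonicity of $\mathcal K$ on $\mathcal Q$ expresses congestion. At negative flows the values of $\mathcal K$ are only a by-product of the cost formula.

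For monotone $\mathcal L$-Lipschitz $\mathcal K$, Tseng's method [12] solves (1) with two evaluations of $\mathcal K$ per step. One evaluation suffices for the forward-reflected-backward method of Malitsky and Tam [8],

$$m_{i+1}=(I+\sigma\mathcal J)^{-1}(m_i-2\sigma\mathcal Km_i+\sigma\mathcal Km_{i-1}), \tag{2}$$

and for the reflected-forward-backward method of Malitsky [7] and Cevher and Vũ [3],

$$n_i=2m_i-m_{i-1},\qquad m_{i+1}=(I+\sigma\mathcal J)^{-1}(m_i-\sigma\mathcal Kn_i). \tag{3}$$

Nguyen and Vũ [9] replaced $\mathcal Kn_i$ in (3) by an unbiased estimate $q_i$, and Izuchukwu, Alakoya, Moutari and Zeng [6] added inertia. Both papers obtain almost sure weak convergence under the condition

$$\sum_i\mathbb E[\|q_i-\mathcal Kn_i\|^2\mid\mathcal F_i]<\infty\quad\text{a.s.} \tag{4}$$

Unlike (2), method (3) evaluates $\mathcal K$ outside $\mathcal Q$, and [3, 6, 7, 9] all assume monotonicity on the whole space. The anchored variant of Cai and Zheng [2] needs only a condition on the sum $\mathcal J+\mathcal K$, but it is a different iteration.

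The stochastic traffic example of [6] shows that the distinction matters. The point $n_i$ has a negative entry whenever a route loses more than half of its flow in one step, and the quartic travel times of that example are *decreasing* at negative flows. This suggests the following question.

> If $\mathcal K$ is monotone only on $\mathcal Q$, do the iterates converge, and how much noise do they tolerate?

Let $\{v_i\}$ be a nonincreasing bound on the conditional root-mean-square errors. In finite dimensions and for $3\varrho+2\sigma\mathcal L<1$, we prove that each condition below is necessary and sufficient for almost sure convergence on the whole class.

| Class of solvable problems | Condition |
|---|---|
| $\mathcal K$ Lipschitz | $\sum v_i<\infty$ |
| $\mathcal K\in C^{1,\alpha}$, $0<\alpha<1$, $\mathcal J+\mathcal K$ a subdifferential, $\mathcal Q$ bounded, unbiased noise | $\sum v_i^{1+\alpha}<\infty$ |
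| $\mathcal K\in C^{1,1}$, $\mathcal Q$ bounded, unbiased noise | $\sum v_i^2<\infty$ |

Thus (4) is insufficient for every $\alpha<1$: the boundary of $\mathcal Q$ can turn unbiased noise into a drift along the solution set.

To our knowledge, the first row is new even without noise. It cannot follow from a dimension-free Fejér inequality, because it fails in $\ell^2$ and the best stability constant in $\mathbb R^N$ is exponential in $N$. We prove it by showing that the velocities at widely separated time scales are nearly orthogonal.

## 2 Preliminaries

We write $\operatorname{Res}^{\mathcal J}_\sigma=(I+\sigma\mathcal J)^{-1}$ and $t^\pm=\max\{\pm t,0\}$. The projection onto a closed convex set $\mathcal Q$ is $P_{\mathcal Q}$, and its normal cone is $\mathcal N_{\mathcal Q}$. The operator $\mathcal K$ is *monotone on* $\mathcal Q$ if $\langle\mathcal Kx-\mathcal Kx',x-x'\rangle\ge0$ for all $x,x'\in\mathcal Q$. The set of possible reflected points is

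$$\mathcal Q^\sharp=\{2x-x':x,x'\in\mathcal Q\}\supset\mathcal Q.$$

**Lemma 2.1** (see [1]) *A monotone operator $T$ is maximal if $I+\lambda T$ is surjective for some $\lambda>0$. In that case its graph is closed and its set of zeros is closed and convex.*

**Lemma 2.2** ([10]) *Let $a_i,b_i,c_i\ge0$ be adapted to a filtration $\{\mathcal F_i\}$. Suppose that $\mathbb E[a_{i+1}\mid\mathcal F_i]\le a_i-b_i+c_i$ and $\sum c_i<\infty$ a.s. Then $\{a_i\}$ converges and $\sum b_i<\infty$ a.s.*

## 3 The Algorithm

**Assumption 3.1**

(a) $\mathcal J$ is maximal monotone and $\mathcal S\ne\emptyset$.

(b) $\mathcal K$ is monotone on $\mathcal Q$ and $\mathcal L$-Lipschitz on $\mathcal Q^\sharp$.

(c) $\sigma,\mathcal L>0$, $\varrho\ge0$ and $3\varrho+2\sigma\mathcal L<1$.

For $0<\lambda<1/\mathcal L$ and $y\in\mathcal V$, the map $x\mapsto\operatorname{Res}^{\mathcal J}_\lambda(y-\lambda\mathcal Kx)$ is a contraction of $\mathcal Q$. Hence $\mathcal J+\mathcal K$ is maximal monotone by Lemma 2.1.

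**Algorithm 3.2** ([6]) Given $m_0,m_1\in\mathcal Q$, compute for $i\ge1$

$$w_i=m_i+\varrho(m_i-m_{i-1}),\qquad n_i=2m_i-m_{i-1},\qquad m_{i+1}=\operatorname{Res}^{\mathcal J}_\sigma(w_i-\sigma q_i),$$

where $q_i=\mathcal Kn_i+\xi_i$.

Let $\{\mathcal F_i\}$ be a filtration to which $\{m_i\}$ is adapted. The noise is *unbiased* if $\mathbb E[\xi_i\mid\mathcal F_i]=0$. It has *level* $\{v_i\}$ if this sequence is deterministic, nonnegative and nonincreasing, and $\mathbb E[\|\xi_i\|^2\mid\mathcal F_i]\le v_i^2$.

**Remark 3.1** Condition (c) is the one known for the inertial version of (2) [8]. It contains the range of [6], which requires $6\varrho+(1+\sqrt2)\sigma\mathcal L<1$. For $\varrho=0$ it cannot be enlarged, by a linear example of Shehu [11].

We read the algorithm as a perturbed proximal method. Put

$$d_i=m_i-m_{i-1},\qquad b_i=d_i-d_{i-1}=m_i-n_{i-1},\qquad \bar\sigma=\frac{\sigma}{1-\varrho},\qquad T=\bar\sigma(\mathcal J+\mathcal K),$$

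$$\eta_i=\frac{\varrho}{1-\varrho}\,b_i+\bar\sigma(\mathcal Kn_{i-1}-\mathcal Km_i+\xi_{i-1}). \tag{5}$$

Since $m_i-w_{i-1}=(1-\varrho)d_i+\varrho b_i$, the definition of the resolvent gives

$$h_i:=d_i+\eta_i\in-Tm_i,\qquad\|\eta_i\|\le\theta\|b_i\|+\epsilon_i\qquad(i\ge2), \tag{6}$$

with $\theta=(\varrho+\sigma\mathcal L)/(1-\varrho)$ and $\epsilon_i=\bar\sigma\|\xi_{i-1}\|$. Condition (c) says that $\theta<1/2$.

## 4 Convergence Analysis

### 4.1 Summability of Second Differences

In this subsection $T$ is any monotone operator with a zero $e$, and $\{m_i\}$ is any sequence satisfying (6) with $0\le\theta<1/2$ and $\epsilon_i\ge0$. The letter $C$ denotes constants that depend only on $\theta$.

We use the energy $E_i=\|h_i\|^2+\|\eta_i\|^2$, which adapts the potential used for (3) by Cai and Zheng [2].

**Lemma 4.1** *There is $\gamma=\gamma(\theta)\in(0,1/2)$ such that, for $i\ge3$,*

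$$E_i\le E_{i-1}-\gamma\|b_i\|^2+C\epsilon_i^2. \tag{7}$$

*Moreover, for $i\ge2$,*

$$\|m_i-e\|^2+\|d_i\|^2+2|\langle h_i,m_i-e\rangle|=\|m_{i-1}-e\|^2-2\langle\eta_i,m_i-e\rangle, \tag{8}$$

$$\|m_i-e\|\le\|m_{i-1}-e\|+\|\eta_i\|. \tag{9}$$

*Proof* Fix $\vartheta\in(\theta,1/2)$. Young's inequality gives

$$\|\eta_i\|^2\le\vartheta^2\|b_i\|^2+C\epsilon_i^2,\qquad\tfrac12\|d_i\|^2\le E_i\le2\|d_i\|^2+3\|\eta_i\|^2. \tag{10}$$

Since $h_i-h_{i-1}-\eta_i=b_i-\eta_{i-1}$, we have

$$\|h_i\|^2-\|h_{i-1}\|^2=2\langle h_i-h_{i-1},d_i\rangle+\|\eta_i\|^2-\|b_i-\eta_{i-1}\|^2.$$

The inner product is nonpositive by monotonicity, and $\|b_i-\eta_{i-1}\|^2\ge\frac12\|b_i\|^2-\|\eta_{i-1}\|^2$. Thus $E_i-E_{i-1}\le2\|\eta_i\|^2-\frac12\|b_i\|^2$, which gives (7) with $\gamma=\frac12-2\vartheta^2$.

Next, $\langle h_i,m_i-e\rangle\le0$. Expanding $\|m_i-e-d_i\|^2$ gives (8). Finally, (9) follows from $\|m_i-e\|\le\|m_i-e-h_i\|=\|m_{i-1}-e-\eta_i\|$. □

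For $j\ge0$ define

$$I_j=\{2^j+1,\dots,2^{j+1}\},\qquad A_j=\Big(\sum_{i\in I_j}\|d_i\|^2\Big)^{1/2},\qquad\zeta_j=\Big(2^j\sum_{i\in I_j}\epsilon_i^2\Big)^{1/2}.$$

**Theorem 4.1** *If $\dim\mathcal V=N<\infty$ and $\sum_j\zeta_j\le Z<\infty$, then*

$$\sup_i\|m_i-e\|+\sum_{i\ge2}\|b_i\|+\sum_{j\ge0}2^{j/2}\max_{i\in I_j}\|h_i\|\le C^N\big(\|m_0-e\|+\|m_1-e\|+Z\big). \tag{11}$$

*Proof* We may assume that $e=0$ and $Z>0$.

*Step 1: a preliminary growth bound.* Let $\kappa=\gamma/2$, $\delta=\kappa/4$ and $\Phi_i=iE_i+\kappa\|m_i\|^2$. A potential of this form appears in [5]. For $i\ge3$, (7) gives

$$iE_i-(i-1)E_{i-1}\le E_i-\kappa i\|b_i\|^2+Ci\epsilon_i^2.$$

From (8), (10) and $2\|\eta_i\|\|m_i\|\le2i\|\eta_i\|^2+\|m_i\|^2/(2i)$ we obtain

$$\|m_i\|^2-\|m_{i-1}\|^2\le-\tfrac12E_i+\frac{\|m_i\|^2}{2i}+i\|b_i\|^2+Ci\epsilon_i^2.$$

Hence $(1-\frac{1-2\delta}{i})\Phi_i\le\Phi_{i-1}+Ci\epsilon_i^2$. Since $(1-\frac1i)^{1-2\delta}\le1-\frac{1-2\delta}{i}$ and $\sum i\epsilon_i^2\le2Z^2$, it follows that

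$$\Phi_k\le(k/i)^{1-2\delta}(\Phi_i+CZ^2)\qquad(k\ge i\ge2).$$

The numbers $R_j=Z+\max_{2\le i\le2^{j+1}}\sqrt{\Phi_i}$ therefore satisfy

$$R_j\le R_l\le C2^{(1/2-\delta)(l-j)}R_j\qquad(j\le l). \tag{12}$$

From now on let $j\ge1$. By the definition of $R_j$,

$$\|m_i\|\le CR_j,\qquad\|h_i\|+\|d_i\|\le C2^{-j/2}R_j\qquad(2^j\le i\le2^{j+1}). \tag{13}$$

Put $u_j=(2^jE_{2^j})^{1/2}\le R_{j-1}$. Summing (7) and using (10) gives

$$2^j\Big(\max_{i\in I_j}E_i+\sum_{i\in I_j}(\|b_i\|^2+\|\eta_i\|^2)\Big)\le C(u_j+\zeta_j)^2. \tag{14}$$

By the Cauchy–Schwarz inequality,

$$\sum_{i\in I_j}(\|b_i\|+\|\eta_i\|)\le C(u_j+\zeta_j)\le CR_j. \tag{15}$$

*Step 2: distant blocks are nearly orthogonal.* Let $j<l$ and $2^l\le k\le2^{l+1}$. For $i\in I_j$, the inequality $\langle h_i-h_k,m_i-m_k\rangle\le0$ and (13) give

$$\langle h_i,m_k\rangle^-\le|\langle h_i,m_i\rangle|+C2^{-l/2}R_l^2.$$

By (8), (13) and (15), we have $\sum_{I_j}|\langle h_i,m_i\rangle|\le CR_j^2$. The sum of the $d_i$ telescopes, so $\|\sum_{I_j}h_i\|\le CR_j$. Using $|t|=t+2t^-$, we get

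$$\sum_{i\in I_j}|\langle h_i,m_k\rangle|\le CR_jR_l+C2^{j-l/2}R_l^2.$$

Replacing $h_i$ by $d_i$ costs at most $CR_jR_l$, by (15). In view of (12),

$$\sum_{i\in I_j}|\langle d_i,m_k\rangle|\le CR_jR_l\big(1+2^{j/2}2^{-\delta(l-j)}\big). \tag{16}$$

Summation by parts gives

$$\sum_{k\in I_l}\langle d_i,d_k\rangle^2=\Big[\langle d_i,d_k\rangle\langle d_i,m_k\rangle\Big]_{k=2^l}^{k=2^{l+1}}-\sum_{k\in I_l}\langle d_i,b_k\rangle\langle d_i,m_{k-1}\rangle.$$

Bound the first factor of each product using $\|d_i\|\le C2^{-j/2}R_j$. Then sum over $i\in I_j$ and apply (16) to the second factor. Since $\|d_{2^l}\|+\|d_{2^{l+1}}\|+\sum_{I_l}\|b_k\|\le CR_l$, the result is

$$\sum_{i\in I_j}\sum_{k\in I_l}\langle d_i,d_k\rangle^2\le CR_j^2R_l^2\big(2^{-j/2}+2^{-\delta(l-j)}\big). \tag{17}$$

*Step 3: few blocks carry much motion.* Let $a_j=A_j/R_j$, so that $a_j\le\sqrt2$ by (10). We use the trace argument behind the Welch bound [13].

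Fix $t\in(0,2)$ and an integer $s\ge1$. Let $\Lambda$ be a set of $\nu$ indices $j\ge s$ that are congruent modulo $s$ and satisfy $a_j>t$. For $j\in\Lambda$, the matrix $M_j=A_j^{-2}\sum_{I_j}d_id_i^{\top}$ is positive semidefinite with trace one. By (17),

$$\operatorname{tr}(M_jM_l)\le Ct^{-4}\big(2^{-j/2}+2^{-\delta(l-j)}\big)\qquad(j<l\text{ in }\Lambda).$$

For $M=\sum_{j\in\Lambda}M_j$, summing the geometric series gives

$$\frac{\nu^2}{N}=\frac{(\operatorname{tr}M)^2}{N}\le\operatorname{tr}(M^2)\le\nu+C\nu t^{-4}2^{-\delta s}.$$

Choose $s\le C\log(4/t)$ so that the last term is at most $\nu$. Then $\nu\le2N$. Consequently, at most $(2N+1)s$ indices $j\ge1$ satisfy $a_j>t$. Integration over $t\in(0,2)$ yields

$$\sum_{j\ge1}a_j\le CN. \tag{18}$$

*Step 4: conclusion.* By (7), $E_{2^{j+1}}\le E_i+C2^{-j}\zeta_j^2$ for each $i\in I_j$. Summing over $I_j$ and using (10) and (14), we obtain

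$$u_{j+1}\le C(A_j+2^{-j/2}R_j+\zeta_j).$$

Set $\tau_j=(u_j+\zeta_j)/R_{j-1}$. Then $\tau_1\le2$ and

$$\tau_{j+1}\le C\big(a_j+2^{-j/2}+(\zeta_j+\zeta_{j+1})/Z\big).$$

Hence $\sum\tau_j\le CN$ by (18).

For $i\in I_j$, (9), (14) and (15) give

$$\sqrt{\Phi_i}\le\sqrt{\kappa}\,\|m_i\|+\sqrt{iE_i}\le\sqrt{\Phi_{2^j}}+C(u_j+\zeta_j).$$

Thus $R_j\le(1+C\tau_j)R_{j-1}$, and therefore

$$\sup_jR_j\le\exp(CN)R_0,\qquad\sum_{j\ge1}(u_j+\zeta_j)\le CN\exp(CN)R_0.$$

Finally, (6) and (9) give $(1-\theta)\|m_2\|\le2\|m_1\|+\|m_0\|+\epsilon_2$, so $R_0\le C(\|m_0\|+\|m_1\|+Z)$. Now (11) follows from (13)–(15). □

**Remark 4.1** For an exact proximal sequence $m_i=(I+T)^{-1}m_{i-1}$, the norms $\|d_i\|$ are nonincreasing and $\sum\|d_i\|^2\le\|m_0-e\|^2$. Hence $R_j\le Z+2\|m_0-e\|$, and letting $Z\downarrow0$ in the proof gives

$$\sum_i\|m_{i+1}-2m_i+m_{i-1}\|\le CN\|m_0-e\|.$$

For subdifferentials, even the length of the sequence is bounded in terms of $N$ and $\|m_0-e\|$ [4]. Slow planar rotations show that no such bound on the length holds for general monotone operators.

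### 4.2 Almost Sure Convergence

**Theorem 4.2** *Let $\dim\mathcal V=N<\infty$ and let Assumption 3.1 hold. Suppose that the noise, which may be biased, has level $\{v_i\}$ with $\sum v_i<\infty$. Then Algorithm 3.2 converges a.s. to an $\mathcal S$-valued random variable, and*

$$\operatorname{dist}(0,(\mathcal J+\mathcal K)m_i)=o(i^{-1/2})\quad\text{a.s.}$$

*Moreover, with $C=C(\theta)$ and for every $e\in\mathcal S$,*

$$\Big(\mathbb E\sup_i\|m_i-e\|^2\Big)^{1/2}\le C^N\Big(\|m_0-e\|+\|m_1-e\|+\sigma\sum_iv_i\Big). \tag{19}$$

*Proof* Since $\{v_i\}$ is nonincreasing,

$$(\mathbb E\zeta_j^2)^{1/2}\le\bar\sigma2^jv_{2^j}. \tag{20}$$

By Minkowski's inequality and Cauchy condensation, $Z=\sum\zeta_j$ satisfies $(\mathbb EZ^2)^{1/2}\le2\bar\sigma\sum v_i$. Applying Theorem 4.1 to each path gives (19). It also gives $\sqrt i\,\|h_i\|\to0$ and $\sum\|\eta_i\|\le\theta\sum\|b_i\|+Z<\infty$ a.s.

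On each such path, (9) shows that $\|m_i-e\|$ converges for every $e\in\mathcal S$. The sequence has a cluster point, which lies in $\mathcal S$ because the graph of $T$ is closed. Taking this point as $e$ proves convergence. □

Smoothness allows more noise.

**Assumption 4.3** The space $\mathcal V$ is finite-dimensional, $\mathcal Q$ is bounded, and the noise is unbiased. For some $\alpha\in(0,1]$ and $H\ge0$,

$$\|\mathcal K(2x-x')-2\mathcal Kx+\mathcal Kx'\|\le H\|x-x'\|^{1+\alpha}\qquad(x,x'\in\mathcal Q). \tag{21}$$

Inequality (21) holds whenever $\mathcal K$ is $C^{1,\alpha}$ on $\mathcal Q^\sharp$.

**Theorem 4.4** *Let Assumptions 3.1 and 4.3 hold. Then Algorithm 3.2 converges a.s. to an $\mathcal S$-valued random variable in each of the following cases:*

(i) *$\alpha=1$ and (4) holds;*

(ii) *$\alpha<1$, $\mathcal J+\mathcal K$ is the subdifferential of a proper lower semicontinuous convex function, and the noise has level $\{v_i\}$ with $\sum v_i^{1+\alpha}<\infty$.*

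*Proof* Constants may now depend on the problem. Put $\pi_i=\mathbb E[\|\xi_i\|^2\mid\mathcal F_i]$. In both cases $\sum\pi_i<\infty$ a.s. For each $t>0$, the sum of $\|\xi_i\|^2$ over the indices with $\pi_1+\dots+\pi_i\le t$ has expectation at most $t$. Hence $\sum\|\xi_i\|^2<\infty$ a.s., and (7) gives $b_i\to0$.

For every $k\ge1$ we have $k\|d_i\|\le\operatorname{diam}\mathcal Q+k^2\sup_{l>i}\|b_l\|$. Thus $d_i\to0$ and $h_i\to0$. By compactness and closedness of the graph, $\operatorname{dist}(m_i,\mathcal S)\to0$ a.s.

We next compare the algorithm with (2), using a Lyapunov function modelled on [8]. Define

$$r_i=\mathcal Kn_i-2\mathcal Km_i+\mathcal Km_{i-1},\qquad g_i=\frac{\varrho}{1-\varrho}d_i-\bar\sigma(\mathcal Km_i-\mathcal Km_{i-1}),\qquad z_i=m_i+g_i.$$

Then $\|r_i\|\le H\|d_i\|^{1+\alpha}$ and $\|g_i\|\le\theta\|d_i\|$. By (5), $z_{i+1}-z_i=h_{i+1}-\bar\sigma(r_i+\xi_i)$. For $e\in\mathcal S$, therefore,

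$$\begin{aligned}\|z_{i+1}-e\|^2-\|z_i-e\|^2&=2\langle z_{i+1}-z_i,m_{i+1}-e\rangle+\|g_{i+1}\|^2-\|d_{i+1}-g_i\|^2\\&\le-2\bar\sigma\langle r_i+\xi_i,m_{i+1}-e\rangle+(\theta^2-\tfrac12)\|d_{i+1}\|^2+\theta^2\|d_i\|^2.\end{aligned}$$

Let $V_i(e)=\|z_i-e\|^2+\frac14\|d_i\|^2$ and $\gamma'=\frac14-\theta^2$. Write $m_{i+1}=m_i+d_{i+1}$, and absorb the product with $d_{i+1}$ into $\gamma'\|d_{i+1}\|^2$ by Young's inequality. For every $\mathcal F_i$-measurable $e\in\mathcal S$ we obtain

$$\mathbb E[V_{i+1}(e)\mid\mathcal F_i]\le V_i(e)-\gamma'\|d_i\|^2+C\|r_i\|\big(\|m_i-e\|+\|r_i\|\big)+C\pi_i. \tag{22}$$

It suffices to prove that $\sum\|d_i\|^{1+\alpha}<\infty$ a.s. Indeed, (22) and Lemma 2.2 then show that, almost surely, $\|m_i-e\|$ converges for all $e$ in a countable dense subset of $\mathcal S$, and hence for all $e\in\mathcal S$. Taking a cluster point as $e$ gives the assertion.

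*Case (i).* Let $e_i=P_{\mathcal S}z_i$ and $W_i=V_i(e_i)=\min_{\mathcal S}V_i$. By (22),

$$\mathbb E[W_{i+1}\mid\mathcal F_i]\le W_i-\tfrac{\gamma'}2\|d_i\|^2+\big(\chi_i-\tfrac{\gamma'}2\big)^+\|d_i\|^2+C\pi_i,$$

where $\chi_i=C(\|m_i-e_i\|+\|d_i\|^2)\to0$ a.s. The positive part is nonzero only finitely often. Lemma 2.2 gives $\sum\|d_i\|^2<\infty$ a.s.

*Case (ii).* Write $T=\partial\phi$ with $\min\phi=0$. For $i\ge3$, convexity and (6) give

$$\phi(m_i)-\phi(m_{i-1})\le-\langle h_i,d_i\rangle\le-(1-\tfrac32\theta)\|d_i\|^2+\tfrac\theta2\|d_{i-1}\|^2+\epsilon_i\|d_i\|.$$

Hence $G_i=\phi(m_i)+\frac14\|d_i\|^2$ satisfies $G_i\le G_{i-1}-c\|d_i\|^2+C\epsilon_i^2$ for some $c>0$. With $y_j=2^jG_{2^j}$, it follows for $j\ge1$ that

$$2^jA_j^2\le C(y_j+\zeta_j^2),\qquad y_{j+1}\le2\sum_{i\in I_j}G_i+C\zeta_j^2.$$

Since $\phi(m_i)\le|\langle h_i,m_i-e\rangle|$ and $\mathcal Q$ is bounded, (8) yields

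$$\sum_{i\in I_j}G_i\le C\Big(1+\sum_{i\in I_j}\|\eta_i\|\Big)\le C(1+2^{j/2}A_j+\zeta_j)\le C(1+\sqrt{y_j}+\zeta_j).$$

Thus $y_{j+1}\le\frac14y_j+C(1+\zeta_j^2)$. With $p=1+\alpha$, this implies

$$y_{j+1}^{p/2}\le\tfrac12y_j^{p/2}+C(1+\zeta_j^p).$$

By (20), $\mathbb E\sum2^{-j\alpha}\zeta_j^p\le C\sum2^jv_{2^j}^p<\infty$. Since $\alpha>0$, we get $\sum2^{-j\alpha}y_j^{p/2}<\infty$ a.s. Finally, Hölder's inequality gives

$$\sum_{i\in I_j}\|d_i\|^p\le2^{-j\alpha}(2^jA_j^2)^{p/2}\le C2^{-j\alpha}(y_j^{p/2}+\zeta_j^p),$$

which is summable in $j$. □

### 4.3 Sharpness

One example shows that all three noise conditions are necessary. For $\alpha\in[0,1]$, let $\psi(s)=(s^-)^{1+\alpha}$ and

$$\mathcal Q=[0,1]^3,\qquad\mathcal J=\mathcal N_{\mathcal Q},\qquad\mathcal K(s,s',t)=\tfrac{\mathcal L}3\big(s,\ s',\ \psi(s')-\psi(s)\big). \tag{23}$$

This operator is $\mathcal L$-Lipschitz on $\mathcal Q^\sharp=[-1,2]^3$, and it is $C^{1,\alpha}$ if $\alpha>0$. On $\mathcal Q$ it is the gradient of $\mathcal L(s^2+s'^2)/6$, so $\mathcal S=\{0\}^2\times[0,1]$.

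**Theorem 4.5** *Let Assumption 3.1(c) hold, and let $v_i\ge0$ be nonincreasing with $\sum v_i^{1+\alpha}=\infty$. There is unbiased noise with $\|\xi_i\|\le v_i$ such that Algorithm 3.2, applied to (23) from $m_0=m_1=0$, almost surely does not converge.*

*Proof* Let $\lambda=\sigma\mathcal L/3$. Each of the first two coordinates obeys a recursion

$$s_{i+1}=P_{[0,1]}(as_i-a's_{i-1}+\omega_i),\qquad a=1+\varrho-2\lambda\in(0,\tfrac43),\qquad a'=\varrho-\lambda\in(-\tfrac13,\tfrac13),$$

where $\omega_i$ is the corresponding coordinate of $-\sigma\xi_i$. Put $X_i=\max\{s_{i-1},s_i\}$. Then $X_{i+1}\le2X_i+|\omega_i|$.

Without noise, this recursion is a one-dimensional instance of Algorithm 3.2 in which $|h_i|\ge\lambda s_i$. By Theorem 4.1, its second differences are summable, and there is an integer $P>2$ such that any $P-2$ consecutive noiseless steps reduce $X_i$ by a factor of at least $50$.

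*The noise.* Let $u_k=\frac13\min\{1,\sigma v_{kP+1}\}$ for $k\ge1$. Apply a kick $\omega_i=\pm u_k$ at time $i=kP$ and a kick $\omega_i=\pm3u_k$ at time $i=kP+1$, with independent fair signs. There is no noise at other times.

The kicks act on $s$ in the state *up* and on $s'$ in the state *down*. The state is initially up. At time $i$ it becomes down if $t_i>2/3$, and up if $t_i<1/3$. This noise is unbiased for the filtration generated by the past signs, and $\|\xi_i\|\le v_i$.

For either coordinate, $X_P=0$ and $X_{kP+2}\le5(X_{kP}+u_k)$. Hence

$$X_{kP}\le\sum_{l<k}10^{\,l-k}u_l.$$

Call $k$ *regular* if $2^lu_l\le2^ku_k$ for all $l\le k$. For regular $k$ we have $X_{kP}\le u_k/4$. Every $k$ has a regular $l\le k$ with $u_k\le2^{l-k}u_l$, namely a maximizer of $2^lu_l$. Therefore

$$\sum_{k\text{ regular}}u_k^{1+\alpha}\ge\tfrac12\sum_ku_k^{1+\alpha}=\infty.$$

The terms are bounded and the signs are independent. So, almost surely, the sum still diverges when restricted to the regular $k$ whose two signs are $(+,-)$.

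For such a $k$, suppose that both kicks act on $s$. Then $u_k/2\le s_{kP+1}\le3u_k/2$. Moreover $s_{kP+2}=0$, since $\frac43\cdot\frac32+\frac1{12}<3$. Consequently

$$\psi(2s_{kP+2}-s_{kP+1})\ge(u_k/2)^{1+\alpha}. \tag{24}$$

*Oscillation.* Suppose that the state is eventually always up. Then $t_i\le2/3$ for large $i$, so the upper constraint is inactive and

$$t_{i+1}-t_i-\varrho(t_i-t_{i-1})\ge\lambda\psi(2s_i-s_{i-1})-\lambda\psi(2s_i'-s_{i-1}').$$

The left side has bounded partial sums. The last term is summable, because $s'$ is eventually noiseless and

$$\psi(2s'_i-s'_{i-1})\le|s'_{i+1}-2s'_i+s'_{i-1}|.$$

Hence $\sum\psi(2s_i-s_{i-1})<\infty$. By (24), this can happen only on a null set. The down state is treated symmetrically. Thus, almost surely, $t_i>2/3$ and $t_i<1/3$ both occur infinitely often. □

The exponential factor in (19) is also necessary.

**Theorem 4.6** *Let Assumption 3.1(c) hold. There is $\beta>0$ with the following property. For every $r\ge2$ there are a half-space $\mathcal Q\subset\mathbb R^{2r+1}$, an $\mathcal L$-Lipschitz operator $\mathcal K$ monotone on $\mathcal Q$, and points $m_0,m_1\in\mathcal Q$ of norm at most one, such that $\mathcal S=\{0\}$ for $\mathcal J=\mathcal N_{\mathcal Q}$ and the noiseless iterates satisfy*

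$$\sup_i\|m_i\|\ge\tfrac\beta3(1+\beta/2)^{r-2}.$$

*In $\ell^2$ there is such an instance with unbounded iterates.*

*Proof* After rescaling $\mathcal K$ we may take $\sigma=1$. We work in $\mathbb R\times\mathbb C^r$ with $\mathcal Q=\{(s,z):s\ge0\}$. We first prescribe a trajectory and then build $\mathcal K$ around it. Below, $c$ and $C$ are absolute positive constants, and $\varepsilon,\beta\in(0,1)$ are chosen at the end.

*The trajectory.* For an even integer $U\ge4$, put $\omega_j=U^{-j}$ and $p_j=U^{2j}$ for $j\ge1$, and $p_0=0$. Let

$$\mu_j=\exp(-\omega_j^2+\sqrt{-1}\,\omega_j),\qquad a_j=\frac{(1-\mu_j)(\mu_j-\varrho)}{2\mu_j-1},\qquad\kappa_j=\frac{\varrho-a_j}{\mu_j^2}.$$

Taylor expansion gives $a_j=-\sqrt{-1}(1-\varrho)\omega_j+\frac{1+\varrho}2\omega_j^2+O(\omega_j^3)$. Fix $U$ so large that $|a_j|\le\mathcal L/4$, $\operatorname{Re}a_j\ge\omega_j^2/4$ and $|\kappa_j|\le1/2$.

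For $z_{l,i}=c_{l,i}\mu_l^i$, direct substitution gives

$$\begin{aligned}g_{l,i}&:=z_{l,i+1}-z_{l,i}-\varrho(z_{l,i}-z_{l,i-1})+a_l(2z_{l,i}-z_{l,i-1})\\&=\mu_l^{i+1}\big[(c_{l,i+1}-c_{l,i})-\kappa_l(c_{l,i}-c_{l,i-1})\big].\end{aligned}$$

Define $B_1=1$ and $B_l=\sum_{j<l}B_{jl}$, where $B_{jl}=\beta(1-\beta/2)^{l-j-1}B_j$. Then $B_l=\beta(1+\beta/2)^{l-2}$ for $l\ge2$.

Let $c_{1,0}=1$ and $c_{l,0}=0$ for $l\ge2$. For $j<l$ and $p_j\le i<2p_j$, set

$$c_{l,i+1}-c_{l,i}=\frac{2B_{jl}}{(1+\kappa_l)p_j}\times\begin{cases}1,&i\text{ even},\\ \kappa_l,&i\text{ odd}.\end{cases}$$

All other increments are zero. Then $c_{l,i}=B_l$ for $i\ge2p_{l-1}$.

Let $D_j$ be the set of even integers in $[p_j,2p_j]$. The vector $g_i=(g_{l,i})_l$ vanishes outside $\bigcup_jD_j$, and $\|g_i\|\le C\sqrt\beta B_j\omega_j^2$ on $D_j$.

Put $\nu_j=\varepsilon B_j\omega_j^2$. Let $s_i=\nu_j$ if $i+1\in D_j$, and $s_i=0$ otherwise. The numbers

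$$f_i=s_{i+1}-s_i-\varrho(s_i-s_{i-1})+\tfrac{\mathcal L}4(2s_i-s_{i-1})$$

vanish outside the intervals $D_j'=[p_j-2,2p_j]$, and $|f_i|\le C\nu_j$ on $D'_j$. Set $m_i=(s_i,z_i)\in\mathcal Q$ and $y_i=2z_i-z_{i-1}$. For $i\in D_j$, the point $n_i=(-\nu_j,y_i)$ lies at distance $\nu_j$ from $\mathcal Q$.

*Separation.* Write $|z|_\omega^2=\sum_l\omega_l^2|z_l|^2$. We claim that

$$\min\{|y_i|_\omega,\ |y_i-y_k|_\omega\}\ge2\delta_j,\qquad\delta_j:=cB_j\omega_j^2\qquad(i\in D_j',\ k\ge1,\ k\ne i). \tag{25}$$

For $k>2p_{l-1}$ we have $y_{l,k}=B_l(2\mu_l-1)\mu_l^{k-1}$. Since $|\mu_j^{i-1}|\ge\exp(-2)$, coordinate $j$ gives the bound on $|y_i|_\omega$.

If $k>2p_{j-1}$, coordinate $j$ also gives the second bound, because $|1-\mu_j^n|\ge c\omega_j$ for all $n\ge1$. To see this, use the imaginary part of $\mu_j^n$ if $n\omega_j\le1$, and its modulus otherwise.

In the remaining case, $2p_{l-1}<k\le2p_l$ for some $l<j$. Then $|\mu_l^{k-1}|\ge\exp(-2)$ and $|\mu_l^{i-1}|\le\exp(-3)$. Coordinate $l$ contributes at least $cB_l\omega_l\ge cB_j\omega_j$. This proves (25).

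*The operator.* Take $\varepsilon$ so small that $\nu_j\le\delta_j$, and define

$$F(z)=-\sum_j\sum_{i\in D_j'}f_i\Big(1-\frac{|z-y_i|_\omega}{\delta_j}\Big)^+,\qquad G(x)=-\sum_j\sum_{i\in D_j}g_i\Big(1-\frac{\|x-n_i\|}{\nu_j}\Big)^+.$$

By (25), the terms of each sum are nonzero on disjoint sets, and $F(y_i)=-f_i$ and $G(n_i)=-g_i$ for all $i\ge1$. The function $F$ is $C\varepsilon$-Lipschitz for $|\cdot|_\omega$, with $F(0)=0$. The map $G$ is $C\sqrt\beta/\varepsilon$-Lipschitz and vanishes on $\mathcal Q$. Set

$$\mathcal K(s,z)=\big(\tfrac{\mathcal L}4s+F(z),\ (a_lz_l)_l+G(s,z)\big).$$

For two points of $\mathcal Q$ with difference $(\Delta s,\Delta z)$, the inner product in the definition of monotonicity is at least

$$\tfrac{\mathcal L}4|\Delta s|^2-C\varepsilon|\Delta s|\,|\Delta z|_\omega+\tfrac14|\Delta z|_\omega^2.$$

Choose first $\varepsilon$ and then $\beta$ small, independently of $r$. Then $\mathcal K$ is $\mathcal L$-Lipschitz and strictly monotone on $\mathcal Q$. Since $\mathcal K0=0$, we have $\mathcal S=\{0\}$.

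By construction $w_i-\mathcal Kn_i=m_{i+1}\in\mathcal Q$, so the algorithm generates $\{m_i\}$. Finally, $\|m_{p_l}\|\ge\exp(-1)B_l$ for each $l\le r$. The same construction works with $\ell^2(\mathbb C)$ in place of $\mathbb C^r$. □

## 5 Applications to Traffic Network Problems

Consider a finite network with fixed demands. The set $\mathcal Q$ of feasible route flows is a product of simplices. The Wardrop equilibria are the solutions of (1) with $\mathcal J=\mathcal N_{\mathcal Q}$ and $\mathcal K$ the expected route cost.

With the Bureau of Public Roads travel times used in [6, Example 5.2],

$$\mathcal Kx=\Delta^{\top}t(\Delta x),\qquad t_a(f)=t_a^0+\beta_af_a^4,\qquad\beta_a>0, \tag{26}$$

where $\Delta$ is the link-route incidence matrix. This operator is monotone on $\mathcal Q$. It is not monotone on the whole space, since for nonzero $x\ge0$

$$\langle\mathcal K(-x)-\mathcal K0,-x\rangle=-\sum_a\beta_a(\Delta x)_a^5<0.$$

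Monotonicity can fail already on $\mathcal Q^\sharp$. For two parallel links with unit demand and $\beta_1>8\beta_2$, it fails near the reflected flow $(-1,2)$.

**Corollary 5.1** *In this setting, let Assumption 3.1 hold. Let $q_i$ be the average of $k_i$ fresh, independent, unbiased samples of $\mathcal Kn_i$, whose variances are uniformly bounded on $\mathcal Q^\sharp$. Suppose that $\{k_i\}$ is deterministic and nondecreasing. Then the route flows converge a.s. to a Wardrop equilibrium if either*

(i) *$\sum k_i^{-1/2}<\infty$; or*

(ii) *$\mathcal K$ is polynomial, as in (26), and $\sum k_i^{-1}<\infty$.*

*Proof* The noise is unbiased and has level $v_i=Ck_i^{-1/2}$. Apply Theorem 4.2 in case (i) and Theorem 4.4(i) in case (ii). □

Neither separability of the costs nor uniqueness of the equilibrium is required.

**Remark 5.1** An implementation may replace negative link flows by zero before evaluating the costs. For separable nondecreasing costs, this restores global monotonicity. For interacting links it need not: the map $f\mapsto(f_2,-f_1)$ is monotone, but $f\mapsto(f_2^+,-f_1^+)$ is not. Clipping preserves Lipschitz continuity, so part (i) still applies. It may destroy the smoothness needed for part (ii).

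## 6 Conclusion

In finite dimensions, and for $3\varrho+2\sigma\mathcal L<1$, the inertial reflected-forward-backward method converges without monotonicity at its infeasible evaluation points. The worst-case stability constant is exponential in the dimension. The admissible nonincreasing noise levels depend on smoothness: they are exactly the summable ones for Lipschitz operators, and exactly the square-summable ones for $C^{1,1}$ operators on bounded sets with unbiased noise.

For $0<\alpha<1$, we proved that $\sum v_i^{1+\alpha}<\infty$ is necessary, but we proved its sufficiency only for problems with a convex potential. Whether it suffices without a potential remains open, as does the extension of Theorem 4.4 to unbounded feasible sets.

## References

1. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017)
2. Cai, Y., Zheng, W.: Accelerated single-call methods for constrained min-max optimization. arXiv:2210.03096
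3. Cevher, V., Vũ, B.C.: A reflected forward-backward splitting method for monotone inclusions involving Lipschitzian operators. Set-Valued Var. Anal. **29**, 163–174 (2021)
4. Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A.: Rectifiability of self-contracted curves in the Euclidean space and applications. J. Geom. Anal. **25**, 1211–1239 (2015)
5. Gorbunov, E., Taylor, A., Gidel, G.: Last-iterate convergence of optimistic gradient method for monotone variational inequalities. Adv. Neural Inf. Process. Syst. **35** (2022)
6. Izuchukwu, C., Alakoya, T.O., Moutari, S., Zeng, S.: Inertial stochastic reflected forward backward method with applications to traffic network problems. J. Optim. Theory Appl. **207**, 23 (2025)
7. Malitsky, Y.: Projected reflected gradient methods for monotone variational inequalities. SIAM J. Optim. **25**, 502–520 (2015)
8. Malitsky, Y., Tam, M.K.: A forward-backward splitting method for monotone inclusions without cocoercivity. SIAM J. Optim. **30**, 1451–1472 (2020)
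9. Nguyen, V.D., Vũ, B.C.: Convergence analysis of the stochastic reflected forward-backward splitting algorithm. Optim. Lett. **16**, 2649–2679 (2022)
10. Robbins, H., Siegmund, D.: A convergence theorem for non negative almost supermartingales and some applications. In: Optimizing Methods in Statistics, pp. 233–257. Academic Press (1971)
11. Shehu, Y.: The sharp step-size constant for one-call reflection splittings on monotone inclusions. arXiv:2609.18373
12. Tseng, P.: A modified forward-backward splitting method for maximal monotone mappings. SIAM J. Control Optim. **38**, 431–446 (2000)
13. Welch, L.R.: Lower bounds on the maximum cross correlation of signals. IEEE Trans. Inf. Theory **20**, 397–399 (1974)
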